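# Almost Every Sign Pattern is the Sign Pattern of an Orthogonal Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Which arrays of signs occur in matrices with orthonormal rows? For a random $m\times n$ array, the best earlier guarantee known to us needs $n$ of order $m^2$. We prove that the necessary condition $n\ge m$ suffices with probability tending to one. In particular, almost every $n\times n$ array of signs comes from an orthogonal matrix, and every such array does once its diagonal may be changed. The proof uses a whitening like the one that turns linear attention into the Ordinary Least Squares (OLS) projection. For a generic design, each sign vector belongs either to a fitted vector or to a residual, which lets a whitened matrix grow with prescribed signs. The same alternative classifies the nowhere-zero sign patterns of OLS attention matrices. Finally, we reduce the quadratic bound to a linear one for random patterns with zeros.

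## 1 Introduction

The problem of describing the sign patterns of orthogonal matrices goes back to Fiedler [1], and no characterization is known. Earlier research gives necessary conditions and special families [2, 3]. Curtis and Shader [4] introduced the strong inner product property, which allows the zeros of an orthogonal matrix to be replaced by prescribed signs. These results do not say whether a typical pattern occurs.

Brennan, Cox, Curtis, Gomez-Leos, Hadaway, Hogben and Thompson [5] began the study of random patterns. They proved that a random $m\times n$ pattern, with or without a fixed density of zeros, allows orthonormal rows with high probability once $n$ is of order $m^2$. To our knowledge this is the best previous bound. It leaves open the whole range down to $n=m$, including the square case of the original problem.

We close this gap for patterns without zeros, by an argument whose whitening step resembles that of Tan and Zhao [6]. They whiten a design matrix through the spectral decomposition of its covariance, and observe that linear attention on the whitened design is the OLS projection. We append a row to a whitened design. Its signs must come from a fitted vector or from a residual, and for a generic design exactly one of these can supply them. Whitening then restores orthogonality without disturbing the signs. This leads to three results.

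**1. The optimal threshold for random patterns.** A uniformly random $m\times n$ array of signs allows orthonormal rows with probability tending to one as $n\to\infty$, uniformly over $m\le n$.

**2. The sign patterns of OLS attention.** Every symmetric nowhere-zero pattern with positive diagonal is the pattern of an OLS projection.

**3. A linear bound in the presence of zeros.** For every fixed density of zeros below one, $O(m)$ columns suffice.

Our other tools are classical: Stiemke's alternative [7], the region count of Schläfli and Wendel [8, 9], and the Erdős–Rényi argument for perfect matchings [10]. Sections 2, 3 and 4 prove the three results in turn, and Section 5 concludes.

## 2 Main Theorem: Almost Every Sign Pattern Allows Orthogonality

### 2.1 Theorem Statement

A *pattern* is a matrix with entries in $\{+1,-1,0\}$. It is *full* if it has no zero entry. An $m\times n$ pattern $S$ *allows orthogonality* if some real matrix $Q$ satisfies
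$$
QQ^{\mathrm T}=I_m,\qquad \operatorname{sgn}Q=S,
$$
where the sign is taken entrywise. We call $Q$ a *realization* of $S$. Let $P(m,n)$ be the fraction of full $m\times n$ patterns that allow orthogonality. Clearly $P(m,n)=0$ for $m>n$.

**Theorem 1.** Let $1\le m\le n$ and $n\ge2$.

(a) Every full $n\times n$ pattern allows orthogonality after a suitable change of signs on its diagonal.

(b) We have
$$
P(m,n)\ \ge\prod_{r=n-m+1}^{n-1}(1-2^{-r})\ \ge\ \max\{0.288,\ 1-2^{m-n}\}.
$$

(c) We have
$$
P(m,n)\ \ge\ P(n,n)\ \ge\ 1-\frac{7\lceil\log_2 n\rceil^2}{\sqrt n}.
$$

(d) As $n\to\infty$, a fraction $1-o(1)$ of full $n\times n$ patterns have realizations of both determinants $+1$ and $-1$.

### 2.2 Theoretical Proof

**Fitted vectors and residuals.** Call a $d$-dimensional subspace $E\subseteq\mathbb R^N$ *generic* if any $d$ coordinate functionals are linearly independent on $E$. Equivalently, $E\oplus\mathbb R^T=\mathbb R^N$ for every set $T$ of $N-d$ coordinates, where $\mathbb R^T$ denotes the vectors supported on $T$. Taking orthogonal complements shows that $E^\perp$ is then generic too. We use two classical facts.

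* **Stiemke's alternative [7].** For any subspace $E$ and any $s\in\{\pm1\}^N$, either $E$ contains a vector of sign $s$, or $E^\perp$ contains a nonzero $y$ with $s_iy_i\ge0$ for all $i$.
* **The region count [8, 9].** A generic subspace of dimension $d\ge1$ meets exactly $2\sum_{i<d}\binom{N-1}{i}$ open orthants. Thus, for uniform $s\in\{\pm1\}^N$,
$$
\Pr\big(E\text{ contains a vector of sign }s\big)=\Pr\big(\mathrm{Bin}(N-1,\tfrac12)\le d-1\big). \tag{1}
$$

If $E$ is the column space of a design, then $E$ consists of the OLS fitted vectors and $E^\perp$ of the residuals. In general position, Stiemke's alternative takes the following form.

**Lemma 2.** If $E$ is generic and $s\in\{\pm1\}^N$, then exactly one of $E$ and $E^\perp$ contains a vector of sign $s$.

*Proof.* Two vectors of sign $s$ have positive inner product, so both cases cannot occur. If $E$ contains no such vector, take $y\in E^\perp$ from Stiemke's alternative. By genericity, $y$ has fewer than $\dim E^\perp$ zero coordinates, and some $z\in E^\perp$ equals $s$ on all of them. Then $y+tz$ has sign $s$ for small $t>0$. ∎

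**The forced corner sign.** Call $Q\in O(k)$ *generic* if all its square minors are nonzero. Each minor is real-analytic on each component of $O(k)$, and is nonzero at some signed permutation matrix in that component. Generic matrices are therefore dense in $O(k)$. In particular, any realization of a full square pattern can be perturbed to a generic one with the same determinant.

For generic $Q$, any $k$ of the $2k$ functionals $v\mapsto v_i$ and $v\mapsto(Qv)_i$ are independent. Hence the subspaces
$$
E_\sigma=\{(v,-\sigma Qv):v\in\mathbb R^k\}\subset\mathbb R^{2k},\qquad \sigma=\pm1,
$$
are generic. Since $Q^{\mathrm T}Q=I$, they are orthogonal complements. By Lemma 2, for all $c,b\in\{\pm1\}^k$ there is exactly one sign $\sigma=\sigma_Q(c,b)$ for which the open cone
$$
\mathcal C_Q(c,b)=\{v\in\mathbb R^k:\ \operatorname{sgn}v=c,\ \ \operatorname{sgn}(-\sigma Qv)=b\}
$$
is nonempty. We call it the *forced sign*.

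**Whitening a bordered design.** Consider a full pattern
$$
S=\begin{pmatrix}A&B\\ C&D\end{pmatrix}, \tag{2}
$$
where $A$ is $k\times k$ and $D$ is $\ell\times\ell$. Write $c_a$ for the rows of $C$ and $b_j$ for the columns of $B$. For a permutation $\pi$ of $\{1,\dots,\ell\}$, let $D_\pi$ be the signed permutation matrix that agrees with $D$ at the positions $(a,\pi(a))$.

**Lemma 3.** Let $Q$ be a generic realization of $A$. Suppose that

(i) $D_{a,\pi(a)}=\sigma_Q(c_a,b_{\pi(a)})$ for every $a$, and

(ii) there are pairwise orthogonal vectors $u_a\in\mathcal C_Q(c_a,b_{\pi(a)})$, $a=1,\dots,\ell$.

Then $S$ has a realization with determinant $\det Q\cdot\det D_\pi$.

*Proof.* For $V\in\mathbb R^{\ell\times k}$ and $R\in O(\ell)$, form the design
$$
X=\begin{pmatrix}Q&-QV^{\mathrm T}R\\ V&R\end{pmatrix},
\qquad
X^{\mathrm T}X=\begin{pmatrix}I+V^{\mathrm T}V&0\\0&R^{\mathrm T}(I+VV^{\mathrm T})R\end{pmatrix}.
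$$
Whiten it by $L=(X^{\mathrm T}X)^{-1/2}$. Up to scale, this is the symmetric choice of the factor used in [6]. The result is the orthogonal matrix
$$
U(V,R)=XL=\begin{pmatrix}Q(I+V^{\mathrm T}V)^{-1/2}&-QV^{\mathrm T}(I+VV^{\mathrm T})^{-1/2}R\\[2pt] (I+VV^{\mathrm T})^{-1/2}V&(I+VV^{\mathrm T})^{-1/2}R\end{pmatrix},
$$
a form familiar from the CS decomposition [11].

Normalize the $u_a$ and let $V_0$ have them as rows, so that $V_0V_0^{\mathrm T}=I$. With $\kappa=(1+t^2)^{-1/2}$,
$$
U(tV_0,D_\pi)=\begin{pmatrix}Q+O(t^2)&-t\kappa\, QV_0^{\mathrm T}D_\pi\\ t\kappa\, V_0&\kappa\, D_\pi\end{pmatrix}.
$$
Column $\pi(a)$ of $-QV_0^{\mathrm T}D_\pi$ is $-D_{a,\pi(a)}Qu_a$, which has sign $b_{\pi(a)}$. So for a fixed small $t>0$, the three blocks outside the corner have signs $A$, $B$ and $C$.

It remains to fill the corner. For $\eta>0$, the matrix $G=\kappa D_\pi+\eta D$ has sign $D$. As $\eta\to0$ we have $(GG^{\mathrm T})^{-1}-I\to t^2I$. For small $\eta$ we may therefore set
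$$
V=\big((GG^{\mathrm T})^{-1}-I\big)^{1/2}V_0,\qquad R=(GG^{\mathrm T})^{-1/2}G\in O(\ell).
$$
Then $I+VV^{\mathrm T}=(GG^{\mathrm T})^{-1}$, so the corner of $U(V,R)$ is exactly $G$. Since $(V,R)\to(tV_0,D_\pi)$, the other blocks keep their signs for small $\eta$.

Letting $\eta$ and then $t$ decrease to zero joins this realization to $Q\oplus D_\pi$ within the orthogonal group. This gives the determinant. ∎

For $\ell=1$, condition (ii) is automatic. Hence *any* full row and column can be appended to a realizable full square pattern, provided the corner entry is the forced sign. Induction on leading principal submatrices proves **part (a)**.

**Selecting the pivots.** Fix one generic realization for every full square pattern that allows orthogonality. Permuting rows or columns does not affect whether a pattern allows orthogonality.

Let $S$ be a uniformly random full $m\times n$ pattern. We construct column sets $J_1\subset J_2\subset\cdots$ with $|J_i|=i$, such that the submatrix on rows $1,\dots,i$ and columns $J_i$ allows orthogonality. The set $J_i$ depends only on the first $i$ rows.

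Start with $J_1=\{1\}$. Given $J_i$ and the corresponding realization $Q$, the *pivot step* adds the first column $j\notin J_i$ for which
$$
S_{i+1,j}=\sigma_Q\big(S_{i+1,J_i},\ (S_{1j},\dots,S_{ij})\big). \tag{3}
$$
By Lemma 3, the enlarged submatrix allows orthogonality.

Condition on the first $i$ rows and on $S_{i+1,J_i}$. The right sides of (3) are then fixed, while the $n-i$ left sides are independent fair signs. The step therefore fails with probability exactly $2^{-(n-i)}$.

If all steps succeed, let $Q$ realize the selected $m\times m$ submatrix, and let $S'$ consist of the remaining columns. For $M=(Q,\ tS')$ we have $MM^{\mathrm T}=I+O(t^2)$. Thus $(MM^{\mathrm T})^{-1/2}M=M+O(t^2)$ has orthonormal rows and the required signs for small $t>0$. This proves the product bound in **part (b)**. The other bounds follow from $\prod_{r\ge1}(1-2^{-r})=0.2887\ldots$ and $\sum_{r>n-m}2^{-r}=2^{m-n}$.

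For square patterns, the last few pivot steps have too few candidates. We will replace them by a single application of Lemma 3.

**Reserving a random border.** Put $\ell=\lceil\log_2n\rceil$ and $k=n-\ell$. We may assume $7\ell^2<\sqrt n$, since otherwise the last bound in (c) is trivial. In particular, $3\ell\le n$ and $\ell^22^{-\ell/2}\le\frac12$. Let $S$ be a uniformly random full $n\times n$ pattern, and proceed in two phases.

1. Apply the pivot procedure to the transpose of the block formed by the first $k$ rows and the first $k-\ell$ columns. Except with probability $2^{-\ell}$, it selects $k-\ell$ rows on which these columns allow orthogonality. Relabel the first $k$ rows so that the selected ones come first.
2. Perform the pivot step for rows $k-\ell+1,\dots,k$. The candidates lie in the last $2\ell$ columns, which the first phase did not examine. This phase fails with probability at most $\sum_{r>\ell}2^{-r}=2^{-\ell}$.

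Suppose both phases succeed. Condition on the block examined in the first phase, on the sequence of columns chosen in the second, and on the first $k$ entries of those columns. After permuting columns, $S$ has the form (2), with a fixed generic realization $Q$ of $A$.

The last $\ell$ rows have not been examined, so $C$ and $D$ are uniform and independent of each other and of $B$. The conditioning acts separately on each column of $B$. For certain fixed indices $i>k-\ell$, it says that the column failed the test (3). This makes its $i$th entry a fixed function of its earlier entries. The number of columns satisfying these conditions is the same for every choice of the first $k-\ell$ entries.

Write $x'$ for the first $k-\ell$ coordinates of $x\in\mathbb R^k$. We have shown that
$$
\text{the columns } b_j \text{ are independent, and each } b_j' \text{ is uniform.} \tag{4}
$$
The next two estimates are made under this conditioning.

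**Orthogonal representatives.** We claim that, for each fixed permutation $\pi$,
$$
\Pr\big(\text{condition (ii) of Lemma 3 fails}\big)\le\frac{2\ell^2}{\sqrt n}. \tag{5}
$$
Let $\mathcal V$ be the list of $2k$ vectors formed by the coordinate vectors and the rows of $Q$. We choose $u_1,u_2,\dots$ in order, by a fixed rule under which $u_a$ depends only on $c_1,\dots,c_a$ and $b_{\pi(1)},\dots,b_{\pi(a)}$. We maintain the following property:

> $(\ast)$ The vectors $u_1,\dots,u_a$, together with any $k-a$ members of $\mathcal V$, form a basis of $\mathbb R^k$.

For $a=0$ this holds because $Q$ is generic. Given $u_1,\dots,u_{a-1}$, define
$$
F=\{u_1,\dots,u_{a-1}\}^\perp,\qquad F_0=\{v\in F:\ (Qv)_i=0\text{ for all }i>k-\ell\}.
$$
By $(\ast)$, the subspaces
$$
E'_\sigma=\{(v,-\sigma(Qv)'):v\in F_0\}\subset\mathbb R^{N},\qquad N=2k-\ell,
$$
are generic of dimension $d=k-\ell-a+1\ge1$. They are orthogonal to each other, because the omitted coordinates of $Qv$ vanish. Hence no open orthant meets both.

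By (4), the sign vector $(c_a,b'_{\pi(a)})$ is uniform and independent of $u_1,\dots,u_{a-1}$. By (1) and the symmetry of the binomial law, its orthant misses both subspaces with probability
$$
\Pr\big(d\le \mathrm{Bin}(N-1,\tfrac12)\le N-1-d\big)\ \le\ \frac{N-2d}{\sqrt N}\ \le\ \frac{\ell+2(a-1)}{\sqrt n}.
$$
Here each binomial point mass is at most $N^{-1/2}$, and $N=2n-3\ell\ge n$.

Suppose the orthant meets $E'_\sigma$, at the point given by $v\in F_0$. By $(\ast)$, the last $\ell$ coordinates of $Qv$ are independent functionals on $F$. A small perturbation of $v$ within $F$ therefore gives them any signs we wish, while preserving all the other signs. We obtain $\operatorname{sgn}v=c_a$ and $\operatorname{sgn}(-\sigma Qv)=b_{\pi(a)}$. By uniqueness, $\sigma$ is the forced sign. So $F\cap\mathcal C_Q(c_a,b_{\pi(a)})$ is a nonempty open subset of $F$.

To preserve $(\ast)$, the vector $u_a$ must avoid the finitely many hyperplanes spanned by $u_1,\dots,u_{a-1}$ and $k-a$ members of $\mathcal V$. Each of them contains $F^\perp$, so none contains $F$. A suitable $u_a$ thus exists. Summing the failure probabilities over $a\le\ell$ proves (5).

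**Matching the corner.** Define a bipartite graph $\Gamma$ on the rows and columns of $D$ by joining $a$ to $j$ when $D_{aj}=\sigma_Q(c_a,b_j)$. Given $B$ and $C$, the block $D$ is uniform. Hence $\Gamma$ is a uniformly random bipartite graph, *independent of $(B,C)$*. Its perfect matchings are exactly the permutations satisfying condition (i).

If $\Gamma$ has no perfect matching, Hall's theorem gives $r$ rows and $s$ columns with no edge between them and with $r+s=\ell+1$. When $r\le s$, there are $\binom{\ell}{r}\binom{\ell}{r-1}\le\ell^{2r}$ such choices, each of probability $2^{-rs}\le2^{-r\ell/2}$. By symmetry,
$$
\Pr(\Gamma\text{ has no perfect matching})\le2\sum_{r\ge1}\big(\ell^22^{-\ell/2}\big)^r\le4\ell^22^{-\ell/2}. \tag{6}
$$

Otherwise, let $\pi$ be the lexicographically first perfect matching. It is a function of $\Gamma$, whereas condition (ii) for a fixed permutation depends only on $(B,C)$. So (5) also applies to this random $\pi$. Lemma 3 now gives
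$$
1-P(n,n)\ \le\ 2\cdot2^{-\ell}+4\ell^22^{-\ell/2}+\frac{2\ell^2}{\sqrt n}\ \le\ \frac{7\ell^2}{\sqrt n}.
$$
Deleting rows shows that $P(m,n)\ge P(n,n)$. This proves **part (c)**.

**Both determinants.** Consider $\lfloor\ell/3\rfloor$ disjoint diagonal $3\times3$ blocks of $\Gamma$. With probability $1-o(1)$, one of them contains all nine edges. By (6) with $\ell-3$ in place of $\ell$ and a union bound, with probability $1-o(1)$, deleting the vertices of any one block leaves a graph with a perfect matching.

We thus obtain six perfect matchings that differ only inside one complete block, chosen as functions of $\Gamma$. By (5), all six satisfy (ii) with probability $1-o(1)$. Every entry of $D$ occurs in an even number of them, and exactly three of them are odd permutations. The product of the six determinants $\det D_\pi$ is therefore $-1$, so both signs occur. Lemma 3 proves **part (d)** and completes the proof of Theorem 1. ∎

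### 2.3 Validation in Small Orders

**The forced sign.** For $k=1$ and $Q=(q)$, the definition gives $\sigma_Q(c,b)=-qcb$. This recovers the familiar rule that a full $2\times2$ pattern allows orthogonality exactly when its entries have product $-1$.

**Exact probabilities.** Normalize the first row and column of a full square pattern to be positive. Record the negative entries of the remaining block as ones in a matrix over $\mathbb F_2$. Two orthogonal rows without zeros cannot have the same signs, so this binary matrix must have distinct nonzero rows. For $n\le3$, that condition is invertibility over $\mathbb F_2$. Hence $P(2,2)\le\frac12$ and $P(3,3)\le\frac38$, and part (b) is an equality in both cases.

## 3 Sign Patterns of Attention in OLS-Transformer

For a design $X$ of full column rank, the attention matrix of the OLS-Transformer [6] is the projection
$$
H(X)=X(X^{\mathrm T}X)^{-1}X^{\mathrm T}.
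$$
The sign of an entry tells whether one token raises or lowers the fitted value of another. Sign patterns of idempotent matrices were studied by Hall and Li [12]. For orthogonal projections without zero entries, Lemma 2 gives a complete answer.

**Theorem 4.** A full square pattern equals $\operatorname{sgn}H(X)$ for some design $X$ if and only if it is symmetric and has positive diagonal.

*Proof.* Necessity follows from $H=H^{\mathrm T}$ and $H_{ii}=\sum_jH_{ij}^2$.

For sufficiency we use induction, starting from $X=(1)$. Suppose $H=H(X)$ has the signs of the leading $n\times n$ block, and let $s\in\{\pm1\}^n$ be the next off-diagonal column. Perturb $X$ so that its column space $E$ is generic, and then whiten it so that $X^{\mathrm T}X=I$. By Lemma 2, some $v$ of sign $s$ lies in $E$ or in $E^\perp$. Set
$$
\widetilde X=\begin{pmatrix}X\\ t\,v^{\mathrm T}X\end{pmatrix}\ \text{ if } v\in E,
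\qquad
\widetilde X=\begin{pmatrix}X&t\,v\\0&1\end{pmatrix}\ \text{ if } v\in E^\perp.
$$
In both cases $\widetilde X^{\mathrm T}\widetilde X=I+O(t^2)$, so
$$
H(\widetilde X)=\widetilde X\widetilde X^{\mathrm T}+O(t^2)=\begin{pmatrix}H&tv\\ tv^{\mathrm T}&\ast\end{pmatrix}+O(t^2).
$$
For small $t>0$, all entries outside the corner have the required signs. The corner entry is the squared norm of a nonzero row, so it is positive. ∎

The two cases have a direct meaning for attention. If the existing features can fit the desired signs, one new token suffices. Otherwise those signs belong to a residual, and that residual becomes a new feature.

## 4 From Full Patterns to Patterns with Zeros

The random model of [5] also permits zeros. Entries are independent, equal to each of $+1$ and $-1$ with probability $p\in(0,\frac12]$, and zero otherwise. Realizations are then no longer generic. In place of genericity, we keep every nonzero vector of the row space widely supported.

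**Theorem 5.** Let $\gamma\in(0,1)$ satisfy $\gamma\ln(e/\gamma)\le p^2/4$. If $1\le m\le\gamma n$, then the random $m\times n$ pattern allows orthogonality with probability at least $1-(m+2)e^{-p^2n/4}$.

*Proof.* Put $w=\lfloor pn/2\rfloor$, and note that $m\le pn/4$. We realize the rows one at a time. After $d$ rows, we require every nonzero vector in their span $E$ to have more than $w$ nonzero coordinates.

Let $s$ be the next row of the pattern, with support $T$. It is independent of $E$. By Chernoff's bound, $|T|>pn$ except with probability $e^{-pn/4}$. We seek a vector of sign $s$ in the residual space $F=E^\perp\cap\mathbb R^T$.

**Existence of the next row.** The orthogonal complement of $F$ in $\mathbb R^T$ is the restriction of $E$ to $T$. So if $F$ has no vector of sign $s$, Stiemke's alternative gives a nonzero $y\in E$ with $s_iy_i\ge0$ for all $i$. Choose such a $y$ with minimal support.

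Every $z\in E$ that vanishes wherever $y$ does is a multiple of $y$. Otherwise, take the $t$ of least absolute value for which $y+tz$ gains a zero. This vector is nonzero, satisfies the same inequalities, and has smaller support.

The line through $y$ is therefore cut out of $E$ by $d-1$ coordinate equations. This leaves at most $2\binom n{d-1}$ possible rays, all determined by $E$. Each satisfies the inequalities with probability at most $(1-p)^{w+1}\le e^{-p^2n/2}$.

**Preservation of large supports.** Outside these failure events, the vectors of sign $s$ form a nonempty open cone in $F$. For every set $Z$ of $w$ coordinates,
$$
\dim F\ \ge\ |T|-d\ >\ pn-d\ \ge\ d+w\ \ge\ \dim(E+\mathbb R^Z).
$$
Thus the cone contains a unit vector $q$ outside all the subspaces $E+\mathbb R^Z$. Take $q$ as the next row. Every nonzero vector of $E+\mathbb Rq$ then has more than $w$ nonzero coordinates.

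**Total failure probability.** Summing over the rows gives at most
$$
me^{-pn/4}+2e^{-p^2n/2}\sum_{i\le m}\binom ni\ \le\ me^{-pn/4}+2e^{-p^2n/2}\Big(\frac{en}{m}\Big)^m\ \le\ (m+2)e^{-p^2n/4}.
$$
The last step uses that $x\ln(e/x)$ is increasing on $(0,1]$. ∎

Since $n\ge m$ is necessary, the linear order is optimal for every fixed $p$.

## 5 Conclusion

The OLS splitting into fitted vectors and residuals lets an orthogonal matrix grow with arbitrary signs on its border, at the cost of one forced sign. A random pattern offers enough pivots to meet these forced signs. As a result, the number of columns needed for a random full pattern falls from order $m^2$ to exactly $m$, and orthogonal matrices of order $n$ realize $(1-o(1))2^{n^2}$ full patterns.

Three questions remain. Our results concern almost all patterns, and do not characterize the individual patterns in Fiedler's problem. The error term in Theorem 1(c) is probably far from sharp: two rows agreeing up to sign give only the lower bound $2^{1-n}$, and we expect exponential decay. Finally, for patterns with zeros we have determined the order of the threshold but not its constant.
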